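# Estimation from Optimally Compressed Data: Posterior and Fisher Information at Distortions below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ i.i.d. samples, each the sum of a bounded signal with arbitrary law and Gaussian noise, compressed at a fixed rate to a mean squared error below the noise level. We determine what every optimal code reveals about such data. Here optimal means that the total squared error of the block is within $o(1)$ of the minimum. First, take any latent variable separated from the data by white Gaussian noise of variance $\gg 1/n$. Its posterior is approximated in total variation by a law that depends on the code only through the transmitted codeword. Second, the output of the code is locally asymptotically normal in every regular parametric model through the design distribution, and we compute its Fisher information. This information agrees with that of the rate-distortion test channel on a space of scores of codimension at most two, but never on all scores. If the data is not Gaussian, all optimal codes erase exactly one direction of scores, although the test channel erases none. The proofs also give the minimal total squared error up to $o(1)$.

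**Index Terms.** Source coding; compress and estimate; vector quantization; Fisher information; local asymptotic normality.

## I. Introduction

Data is often compressed before anyone has decided what to infer from it, so the statistician needs a model of the compressor. The natural candidate is the test channel attaining Shannon's rate-distortion (RD) function. Kipnis, Rini and Goldsmith [1] call the risk of an estimator under this channel its *RD risk*. They show that it is the limit of the true risk for Lipschitz estimators, under two absolute continuity assumptions on the code.

For continuous data, these assumptions exclude every deterministic codebook, and [1] asks for a description of the distribution induced by a code that does not need them. The Lipschitz condition also confines the result to the scale of the law of large numbers. It leaves out tests, confidence sets, and parameters estimated at the rate $n^{-1/2}$.

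We treat these problems for optimal codes, when the data is a bounded signal in Gaussian noise and the distortion is below the noise level. A code-independent description exists in total variation, and it differs from the RD test channel. Under the test channel the information density fluctuates at the scale $\sqrt n$, whereas a fixed-rate code holds it near $nR$. The optimal codebook adapts to this constraint, and both effects are visible at the parametric scale.

### Good Codes vs. Optimal Codes

A code is *good* if its total squared error exceeds the minimum by $o(n)$. Good codes have no common behavior at the parametric scale, since a bounded number of extra bits can carry an accurate copy of any one normalized score. We call a sequence of codes *optimal* if the excess is $o(1)$. This class contains all minimum-distortion vector quantizers, although their construction is unknown.

### Example: A Binary Signal in Gaussian Noise

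Let $Y_i=X_i+W_i$, with $X_i$ uniform on $\{-1,1\}$ and $W_i$ standard normal. Compress $Y^n$ optimally at a distortion $D<1$. For a small shift of the data, or a small change in the probability of $X_i=1$, the code retains exactly the Fisher information predicted by the test channel.

There is also a symmetric perturbation of the density, of size $n^{-1/2}$, against which every test based on the compressed data is asymptotically powerless. It is the same perturbation for all optimal codes. The output of the test channel detects it with nontrivial power.

### Related Works

The empirical distribution of good codes and their normalized relative entropy to the test channel are studied in [3]–[5]. Zamir and Feder [6] show that optimal lattice quantization noise is Gaussian in normalized relative entropy. Kipnis and Reeves [2] bound the Wasserstein distance between a *random spherical* code and an additive Gaussian channel. Our results concern every optimal code and are not normalized by $n$. Bounds on the Fisher information of quantized samples and high-rate analyses of detection appear in [18], [19].

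The logarithmic term in the redundancy of lossy coding is due to [7], [8]; see also [9]. The optimization of random codebooks is considered in [10], [11]. At high resolution, Zador [12] determined how the optimal distortion depends on the source, and the shape and mass of optimal cells are studied in [13], [14].

Our converse uses an asymptotic one-sided form of Šidák's inequality [15]. Its proof uses barycenters, as in Szarek and Werner [16], and centering by an exponential tilt, which also appears in Mulgund's proof of the weak simplex conjecture [17].

### Contributions

All results hold under Assumption A-G below. The main ones are Theorem 2, on the posterior induced by any optimal code, and Theorem 3, on its limit experiment. Theorem 4 compares this experiment with the RD test channel and identifies the erased direction. As a preliminary step, Theorem 1 gives the minimal distortion through its constant term.

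### Paper Organization

Section II formulates the problem. Section III develops the main inequality. Sections IV and V treat the posterior and the Fisher information, and Section VI concludes. The longer proofs are in the appendices.

### Notation

Logarithms are natural and $\gamma$ is Euler's constant. The standard normal density and tail are $\phi$ and $Q$, and $\varphi_D$ is the density of $\mathcal N(0,DI_d)$. We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$. For a function, or a tuple of functions, $f$ of one letter,
$$S_f(y^n)=n^{-1/2}\sum_{i=1}^n f(y_i).$$
We drop the superscript $n$ when no confusion can arise. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## II. Problem Formulation

### A. Compression Setup

**Assumption A-G.** The samples $Y_i\in\mathbb R^d$ are i.i.d. Each is the sum of a bounded vector $X_i$ and an independent $\mathcal N(0,\Lambda)$ vector. The distortion per coordinate satisfies $0<D<\lambda_{\min}(\Lambda)$. The quantities $d$, $\Lambda$, $D$ and the law of $X_1$ do not depend on $n$.

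Taking $X_1=0$ gives Gaussian data, at every positive rate when $d=1$.

Let $p$ be the density of $Y_1$, let $\ell=\log p$, and let $h=-\mathbb E\,\ell(Y_1)$. Since
$$\nabla^2\ell(y)=-\Lambda^{-1}+\Lambda^{-1}\mathrm{Cov}(X_1\mid Y_1=y)\Lambda^{-1},$$
the second and third derivatives of $\ell$ are bounded, and
$$cI_d\preceq I_d+D\nabla^2\ell\preceq CI_d. \tag{1}$$
With $J=\mathbb E\|\nabla\ell(Y_1)\|^2=-\mathbb E\,\mathrm{tr}\nabla^2\ell(Y_1)$, put
$$\alpha=1-DJ/d\in(0,1),\qquad R=h-\tfrac d2\log(2\pi \mathrm e D).$$

A *code* consists of $M=\lceil \mathrm e^{nR}\rceil$ codewords $c_1,\dots,c_M\in\mathbb R^{dn}$ and a possibly randomized encoder $Y^n\mapsto I\in\{1,\dots,M\}$. The compressed representation is $Z^n=c_I$. Let $\mathcal D_n^*$ be the infimum of $\mathbb E\|Y^n-Z^n\|^2$ over codes. The *excess* of a code is
$$\mathcal E=\mathbb E\|Y^n-Z^n\|^2-\mathcal D_n^*.$$
A sequence of codes is *optimal* if $\mathcal E\to0$.

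### B. Rate-Distortion Setup

The Shannon lower bound is tight under A-G, so $R$ is the RD function at distortion $dD$ per sample. The RD-achieving distribution is
$$Y_1=Z_1^*+\sqrt D\,N_1,\qquad Z_1^*\sim P_{X_1}*\mathcal N(0,\Lambda-DI_d),$$
where $N_1$ is standard normal and independent of $Z_1^*$. Define
$$w(y)=-\ell(y)-h,\qquad \chi(y,z)=\frac{\|y-z\|^2}{2D}-\frac d2 .$$
The information density of the test channel is $R+w-\chi$. For $y,c\in\mathbb R^{dn}$, set
$$\xi(y,c)=\sum_{i=1}^n\big(\chi(y_i,c_i)-w(y_i)\big)-\tfrac12\log n ,$$
and write $\xi_m=\xi(Y^n,c_m)$. Direct substitution gives
$$\mathbb E\|Y^n-Z^n\|^2=ndD+D\log n+2D\,\mathbb E\,\xi_I, \tag{2}$$
$$\mathrm e^{nR}p^{\otimes n}(y)=\sqrt n\;\mathrm e^{\xi(y,c)}\varphi_D^{\otimes n}(y-c). \tag{3}$$
We write $\mathbb P_c,\mathbb E_c$ for the backward channel, under which $Y^n\sim\mathcal N(c,DI_{dn})$.

### C. The Information Operators

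Let $H$ be the Hilbert space of scores, that is, of mean-zero functions in $L^2(p)$. Let $\mathsf Af=f*\varphi_D=\mathbb E[f(Y_1)\mid Z_1^*=\cdot\,]$ and $\mathsf K=\mathsf A^*\mathsf A$. If the data has score $f$, the output of the test channel has Fisher information $\langle f,\mathsf Kf\rangle$ per sample.

The operator $\mathsf K$ is injective, since $\mathsf Af=0$ forces the Laplace transform of $f(y)\mathrm e^{-\|y\|^2/2D}$ to vanish. It is compact, since
$$\iint \frac{\varphi_D(y-z)^2}{p(y)}\,dy\,P_{Z_1^*}(dz)<\infty .$$
Indeed, this is a convergent Gaussian integral when $X_1=0$, and a bounded $X_1$ changes the integrand by a factor of at most $C\mathrm e^{C(\|y\|+\|z\|)}$.

Under the RD-achieving distribution, $\mathbb E[\chi\mid Z_1^*]=0$ and $\mathrm{Var}\,\chi=d/2$. Put
$$b(y)=\mathbb E[\chi\mid Y_1=y]=\frac{D\,\mathrm{tr}\nabla^2p(y)}{2p(y)} .$$
Integration by parts gives $\langle b,w\rangle=DJ/2=(1-\alpha)d/2$. For $f\in H$, define
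$$f^\circ=f+\beta_f\,(w-\chi),\qquad \mathsf Tf=f+\beta_f\,w,\qquad \beta_f=\frac{2\langle b,f\rangle}{\alpha d}.$$
Thus $f^\circ$ is $f$ plus the multiple of the centered information density that makes it uncorrelated with the distortion. The operator $\mathsf T$ is invertible, and
$$\mathbb E[f^\circ\chi]=0,\qquad \mathbb E[f^\circ\mid Z_1^*]=\mathsf A\mathsf Tf,\qquad w-\chi=\alpha(w^\circ-\chi). \tag{4}$$
Define the operator $\Sigma$ on $H$ by
$$\langle f,\Sigma g\rangle=\mathbb E\,\mathrm{Cov}(f^\circ,g^\circ\mid Z_1^*).$$
On $b^\perp$ this form equals that of $\mathsf{Id}-\mathsf K$. Hence $\mathsf{Id}-\Sigma$ is compact and positive definite on $b^\perp$. Consequently $\Sigma$ has at most one eigenvalue in $[1,\infty)$, counted with multiplicity.

Let $\kappa=\|\Sigma\|\ge1$. If $\kappa>1$, let $e$ be a unit eigenvector for $\kappa$; otherwise put $e=0$. Our candidate for the information retained by an optimal code is
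$$\mathsf F=(\mathsf{Id}-\Sigma)_+=\mathsf{Id}-\Sigma+(\kappa-1)\,e\otimes e . \tag{5}$$
We also need the weights and statistics
$$a_0(s)=\alpha\sqrt{\pi d}\;\mathrm e^{s^2/d},\qquad a_1(s)=\sqrt\kappa\;\mathrm e^{-(1-1/\kappa)s^2/2},\qquad \mu_f(c)=S_{\mathsf A\mathsf Tf}(c).$$

Call $f\in H$ *smooth* if it is $C^1$ and $\|\nabla f(y)\|\le C(1+\|y\|)$. The function $w$ is smooth. Smooth functions are dense in $H$, and hence in every closed subspace of finite codimension.

## III. Gaussian Interlude and Preliminary Results

### A. Rare Half-Spaces

Rare half-spaces cannot cover Gaussian space much more efficiently than independent events do.

**Lemma 1.** *For every $\eta>0$ there is $t_0$ such that, in every dimension, for a standard normal vector $W$, finitely many unit vectors $u_j$, and thresholds $t_j\ge t_0$,*
$$\mathbb P\big(\langle u_j,W\rangle\le t_j\text{ for all }j\big)\ge\exp\Big(-(1+\eta)\sum_jQ(t_j)\Big).$$

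*Proof.* After removing redundant constraints, the $u_j$ are distinct. Let $K_s=\{x:\langle u_j,x\rangle\le s_j\ \forall j\}$, and let $s$ minimize
$$\log\mathbb P(W\in K_s)+(1+\eta)\sum_jQ(s_j)$$
over the compact set $\prod_j[t_j,\infty]$. It suffices to show that every $s_j$ is infinite. Suppose otherwise, and discard the infinite ones.

By minimality, $\rho_j:=\partial_{s_j}\log\mathbb P(W\in K_s)\ge(1+\eta)\phi(s_j)$. Differentiating the measure of translates of $K_s$ gives
$$\bar x:=\mathbb E[W\mid W\in K_s]=-\sum_j\rho_ju_j .$$
Thus $\sum_j\rho_j\langle\bar x,u_j\rangle=-\|\bar x\|^2\le0$, and some $j$ has $\langle\bar x,u_j\rangle\le0$.

Given $W\in K_s$, the variable $\langle u_j,W\rangle$ has a density $g\phi$ on $(-\infty,s_j]$. Marginals of log-concave functions are log-concave [20], so $g$ is log-concave. Also $g(s_j)=\rho_j/\phi(s_j)\ge1+\eta$.

Let $\tilde g\phi$ be the density of $\mathcal N(s_j^{-2},1)$ conditioned on $(-\infty,s_j]$. If $t_0$ is large, this law has positive mean and $\tilde g(s_j)<1+\eta$. The function $\log g-\log\tilde g$ is concave and positive at $s_j$. Therefore $g-\tilde g$ changes sign once, from negative to positive. It follows that $g\phi$ has positive mean, contradicting $\langle\bar x,u_j\rangle\le0$. ∎

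### B. The Main Inequality

Let $(U_f)_{f\in H}$ be a centered Gaussian process with covariance $\Sigma$. The next lemma evaluates the mass of the set $\{y:\xi(y,c)\le0\}$. It is proved in Appendix B.

**Lemma 2.** *(i) For all $n,c,t$, we have $M\,\mathbb P(\xi(Y^n,c)\le t)\le C\mathrm e^t$.*

*For a sequence of codes with $\mathbb E\xi_I\le C_0$, the following also hold.*

*(ii) $\frac1n\sum_i\|(Y_i-Z_i)/D+\nabla\ell(Y_i)\|^2\to\alpha d/D$ in probability.*

*(iii) There are index sets $\mathcal T_n$ with $\mathbb P(I\in\mathcal T_n)\to1$ such that, for every finite tuple $f$ of smooth functions,*
$$M\,\mathbb E\big[\Phi(S_f(Y^n));\,\xi_m\le0\big]=\mathbb E\,\frac{\Phi(U_f+\mu_f(c_m))}{a_0(U_w+\mu_w(c_m))}+o(1).$$
*The error is uniform over $m\in\mathcal T_n$ and over functions $\Phi$ with a given bound and modulus of continuity.*

For a constant $k$ and large $n$, we may split off a small part of the noise and write
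$$Y^n=V+\sqrt{k/n}\;W, \tag{6}$$
with $W$ standard normal and independent of $V$. The letters of $V$ are i.i.d. with law $P_{X_1}*\mathcal N(0,\Lambda-\frac knI_d)$. The encoder still sees only $Y^n$.

The following converse permits an arbitrary bounded perturbation of the distortion. This freedom is what turns a bound on the distortion into a statement about distributions. The proof is in Appendix C.

**Lemma 3.** *Given $\eta>0$, $L\ge1$ and $C_0$, the following holds for every sufficiently large fixed $k$. Take a sequence of codes with $\mathbb E\xi_I\le C_0$ and a finite tuple $f$ of smooth functions. Let*
$$\Gamma_m=g_n(V,m)\,\Phi_{n,m}(S_f(Y^n)),$$
*where $g_n$ and $\Phi_{n,m}$ take values in $[1/L,L]$, the $g_n$ are measurable, and the $\Phi_{n,m}$ have a common modulus of continuity. Then*
$$\mathbb E\log\Gamma_I\le\mathbb E\xi_I+\gamma+\log\sum_{m\in\mathcal T_n}\mathbb E[\Gamma_m;\,\xi_m\le0]+\eta+o(1).$$

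### C. The Minimal Distortion

A suitable random code attains the bound of Lemma 3. The proof is in Appendix D.

**Theorem 1.** *Under A-G,*
$$\mathcal D_n^*=ndD+D\Big[\log(\pi nd)-2\gamma+\frac{2\|w\|^2}{d}+2\log\alpha+\log\kappa-1+\frac1\kappa\Big]+o(1).$$

Here $\|w\|^2=\mathrm{Var}\log p(Y_1)$ is the varentropy of the source.

## IV. The Posterior of an Optimal Code

Say that a latent variable $\theta$ is *$\varepsilon$-separated* from the data if $Y^n=V'+\sqrt\varepsilon\,W'$, where $W'$ is standard normal and independent of $(\theta,V')$. For example, the whole signal $X^n$ is $\lambda_{\min}(\Lambda)$-separated.

Given a positive bounded weight $a_{[n]}$ on $\mathbb R^{dn}$, let $P_c^\circ$ be the law of $(\theta,Y^n)$ under which $Y^n$ has density proportional to
$$a_{[n]}(y)\;p^{\otimes n}(y)\;\mathbf 1\{\xi(y,c)\le0\}, \tag{7}$$
and $\theta$ has its original conditional law given $Y^n$. If the set in (7) is null, choose $P_c^\circ$ arbitrarily. For a code, let $P^\circ_{\theta,I}$ be the law under which $I$ is uniform and, given $I=m$, the variable $\theta$ is drawn from $P^\circ_{c_m}$.

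**Theorem 2.** *Assume A-G, and fix a sequence $\varepsilon_n$ with $n\varepsilon_n\to\infty$. There are weights $a_{[n]}$, not depending on the code or on $\theta$, with*
$$\frac{a_{[n]}(Y^n)}{a_0(S_w(Y^n))\,a_1(S_e(Y^n))}\to1\quad\text{in probability},$$
*such that, uniformly over all codes and all $\varepsilon_n$-separated $\theta$,*
$$\mathrm{TV}\big(P_{\theta,I},P^\circ_{\theta,I}\big)\le\sqrt{\frac{\mathcal E}{4D}}+o(1).$$

The proof is in Appendix E. The weights are truncated and smoothed versions of $a_0a_1$.

### Discussion

Consider an optimal sequence of codes, any losses $\mathcal L_n$ with values in $[0,1]$, and any estimators $\hat\theta_n$. Theorem 2 gives
$$\mathbb E\,\mathcal L_n(\theta,\hat\theta_n(Z^n))=\frac1M\sum_{m=1}^M\mathbb E_{P^\circ_{c_m}}\mathcal L_n(\theta,\hat\theta_n(c_m))+o(1).$$
No continuity is required of the loss or the estimator. In particular, the Bayes rule for $P^\circ_c$ is asymptotically as good as the best rule designed with full knowledge of the code. This carries out the design recipe proposed in [1], with (7) in place of the test channel.

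Taking $\theta$ constant shows that the cell probabilities of an optimal quantizer are asymptotically uniform in total variation. More generally, after slight smoothing, a typical cell is indistinguishable from the reweighted set in (7), which is convex by (1).

## V. The Fisher Information of an Optimal Code

Let $\{P_\vartheta:\vartheta\in\mathbb R^q\}$ be a model for one sample. Suppose that it is differentiable in quadratic mean at $0$, that $P_0$ has density $p$, and that its score is $f=(f_1,\dots,f_q)\in H^q$. Let $P^I_\vartheta$ be the law of the index when the data is drawn from $P_\vartheta^{\otimes n}$.

**Theorem 3.** *Assume A-G, and take any sequence of codes that is optimal for $P_0$. Let $F=(\langle f_i,\mathsf Ff_j\rangle)_{i,j}$. There are statistics $\Delta_n=\Delta_n(Z^n)$ such that, under $P_0$, we have $\Delta_n\Rightarrow\mathcal N(0,F)$ and, for every $t\in\mathbb R^q$,*
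$$\log\frac{dP^I_{t/\sqrt n}}{dP^I_0}=t^\top\Delta_n-\tfrac12t^\top Ft+o_P(1).$$
*If the $f_i$ are smooth and orthogonal to $e$, one may take $\Delta_n=\mu_f(Z^n)$.*

**Theorem 4.** *Assume A-G.*

1. *If $f$ is orthogonal to $b$ and $e$, then $\langle f,\mathsf Ff\rangle=\langle f,\mathsf Kf\rangle$.*
2. *If $X_1$ is not almost surely constant, then $\kappa>1$, and the kernel of $\mathsf F$ is the line spanned by $e$.*
3. *Suppose that $X_1$ is constant and $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Put $x_j=D/(\lambda_j-D)$. The kernel of $\mathsf F$ is a line if*
$$\frac1d\sum_jx_j+\Big(\frac1d\sum_jx_j^2\Big)^{1/2}\ge1, \tag{8}$$
*and is trivial otherwise.*
4. *In every case, $\mathsf F\ne\mathsf K$.*

The proofs are in Appendices F and G.

### A. Discussion

When $F$ is nonsingular, the theory of locally asymptotically normal experiments [22] gives $F^{-1}$ as the efficient asymptotic covariance for estimating $\vartheta$ from the compressed data. The estimator $F^{-1}\Delta_n/\sqrt n$ attains it locally. The RD risk predicts the same formula with $\mathsf K$ in place of $\mathsf F$.

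By Theorem 4, the prediction is exact for scores orthogonal to two fixed functions. For non-Gaussian data it fails completely along $e$. There $\mathrm{TV}(P^I_{t/\sqrt n},P_0^I)\to0$ for every $t$, while $\langle e,\mathsf Ke\rangle>0$.

If $X_1$ is symmetric, then $b$ and $w$ are even, $\Sigma$ preserves parity, and $\Sigma=\mathsf{Id}-\mathsf K$ on odd functions. Thus $e$ is even, and the RD prediction is exact for all odd scores. This proves the claims in the introductory example.

The hypothesis $\mathcal E\to0$ cannot be weakened to $\mathcal E=O(1)$. With $\lfloor M/L\rfloor$ codewords, the construction in Appendix D has excess at most $2D\log L+o(1)$. The remaining $\log L$ nats can describe $S_f(Y^n)$ with $L$ levels. For large $L$, the index then retains nearly all the information in the direction $f$.

### B. Example: Gaussian Data

Let $d=1$ and $Y_1\sim\mathcal N(0,1)$, so that $D=\mathrm e^{-2R}$. For a score $f=\sum_{j\ge1}\hat f_jH_j$ in orthonormal Hermite polynomials, Appendix G gives
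$$\langle f,\mathsf Ff\rangle=\sum_{j\ne2}(1-D)^j\hat f_j^2+\frac{(1-3D)_+}{1-D}\,\hat f_2^2 .$$
The test channel has $(1-D)^2$ as the last coefficient.

The multiple observation model of [1] has $\lambda_1=1+\mathrm{snr}$ and $\lambda_j=1$ for $j>1$. It satisfies A-G at rates above $\frac12\log(1+\mathrm{snr})$, and (8) decides whether a direction is erased.

## VI. Conclusions

For bounded signals in Gaussian noise, at distortions below the noise level, all optimal fixed-rate codes induce asymptotically the same posterior given the codeword and the same local experiment. The RD risk describes this experiment up to a finite-rank correction, which never vanishes.

We do not treat discrete data, distortions at or above the noise level, or rates of convergence. The discrete case would need a substitute for Lemma 1.

## Appendix A: A Local Limit Lemma

For jointly Gaussian $(A,B)$ with $\mathrm{Var}A>0$, write $\mathbb E[\Phi(B)\delta(A)]$ for the density of $A$ at $0$ times $\mathbb E[\Phi(B)\mid A=0]$. The next lemma follows the classical Fourier method [21, Ch. 10].

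**Lemma 4.** *For each $n$, let $(A_i,B_i)_{i\le n}$ be independent centered vectors in $\mathbb R\times\mathbb R^q$. Suppose that for each $T$ there is $c_T>0$ with*
$$|\mathbb E\,\mathrm e^{\mathrm itA_i}|\le \mathrm e^{-c_Tt^2},\qquad |t|\le T. \tag{9}$$
*Put $(\bar A,\bar B)=n^{-1/2}\sum_i(A_i,B_i)$ and $\xi=\sqrt n(\bar A+x_n)$, with $x_n$ arbitrary. Then $\sqrt n\,\mathbb E[\mathrm e^\xi;\xi\le t]\le C\mathrm e^t$, where $C$ depends only on $c_1$.*

*Suppose also that $\sum_i\mathbb E\|B_i\|^2=O(n)$ and that $(\bar A,\bar B)$ converges in law to a Gaussian $(A,B)$. Then, for $\Phi_n$ with a common bound and modulus of continuity,*
$$\sqrt n\,\mathbb E[\mathrm e^\xi\Phi_n(\bar B);\,\xi\le t]=\mathrm e^t\,\mathbb E[\Phi_n(B)\delta(A+x_n)]+o(1).$$

*Proof.* Fix $s\in\mathbb R^q$ and put $E_i=tA_i+s^\top B_i/\sqrt n$. Comparison with an independent copy gives
$$1-|\mathbb E\,\mathrm e^{\mathrm itA_i}|^2\le2\big(1-|\mathbb E\,\mathrm e^{\mathrm iE_i}|^2\big)+\tfrac2n\mathrm{Var}(s^\top B_i).$$
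Hence $\prod_i|\mathbb E\,\mathrm e^{\mathrm iE_i}|\le C_s\mathrm e^{-cnt^2}$ for $|t|\le T$.

Let $\psi(u)=\sin^2(u/2)/u^2+\cos^2(u/2)/(u-\pi)^2$. Then $\psi\ge c/(1+u^2)$, and $\psi(u)=\int \mathrm e^{\mathrm itu}\hat\psi(t)\,dt$ with $\hat\psi$ continuous and supported in $[-1,1]$. For real $s_0$,
$$\sqrt n\,\mathbb E\big[\psi(\xi)\mathrm e^{\mathrm is_0\xi+\mathrm is^\top\bar B}\big]=\int\hat\psi\big(\tfrac t{\sqrt n}-s_0\big)\,\mathrm e^{\mathrm itx_n}\,\mathbb E\,\mathrm e^{\mathrm it\bar A+\mathrm is^\top\bar B}\,dt .$$
For $s_0=0$ and $s=0$, this is bounded uniformly in $x_n$. Since $\mathrm e^u\mathbf 1\{u\le0\}\le C\psi(u)$, shifting $x_n$ gives the first claim.

For the second, pass to a subsequence on which $x_n\to x\in[-\infty,\infty]$ and $\Phi_n$ converges locally uniformly. By dominated convergence, the last display tends to
$$\int\psi(u)\mathrm e^{\mathrm is_0u}du\cdot\mathbb E[\mathrm e^{\mathrm is^\top B}\delta(A+x)].$$
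If $x$ is infinite, the limit is zero by the Riemann–Lebesgue lemma. By Lévy's continuity theorem, the finite measures $\sqrt n\,\mathbb E[\psi(\xi);(\xi,\bar B)\in\cdot\,]$ converge weakly to the corresponding product measure. Integrate $\Phi_n$ times the bounded, almost everywhere continuous function $\mathrm e^u\mathbf 1\{u\le t\}/\psi(u)$. ∎

*A criterion for (9).* Let $N$ be standard normal and $c\le g''\le C$. Then $g(N)$ satisfies (9), with constants depending only on $c,C,T$. To see this, choose $r\in(0,1]$ with $TCr^2\le\pi$, and put $E(x)=\mathrm e^{\mathrm itg(x)}$. Then
$$c'|t|\le\big|\mathrm e^{\mathrm it(g(x+r)-2g(x)+g(x-r))}-1\big|\le|E(x+r)-E(x)|+|E(x-r)-E(x)| .$$
Squaring and integrating over $x\in[0,1]$ gives $c''t^2\le\mathrm{Var}\,E(N)=1-|\mathbb E\,E(N)|^2$. By conditioning, it suffices that $A_i$ have this form in one Gaussian coordinate, given all other variables.

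*A Gaussian identity.* Let $G_g$ be a Gaussian family, linear in $g$ and not necessarily centered, and let $G'$ be jointly Gaussian with it. Suppose that $G_\chi\sim\mathcal N(0,d/2)$ is independent of $(G_{f^\circ},G_{w^\circ},G')$. By (4), $G_\chi-G_w=\alpha(G_\chi-G_{w^\circ})$. Where this vanishes, $G_f=G_{f^\circ}$. Integrating out $G_\chi$ gives
$$\mathbb E\big[\Phi(G_f,G')\,\delta(G_\chi-G_w)\big]=\mathbb E\,\frac{\Phi(G_{f^\circ},G')}{a_0(G_{w^\circ})}. \tag{10}$$

## Appendix B: Proof of Lemma 2

Under $\mathbb P_c$, the $i$th term of $\xi$ is $\|N_i\|^2/2+\ell(c_i+\sqrt DN_i)$ plus a constant. By (1), it satisfies (9) uniformly in $c$. Part (i) follows from (3) and Lemma 4. In particular,
$$\mathbb P(\xi_I\le t)\le C\mathrm e^t, \tag{11}$$
so $\xi_I$ is tight when $\mathbb E\xi_I\le C_0$.

For any sets $\Omega(c)$, identity (3) and a union bound give
$$\mathbb P(Y\in\Omega(c_I),\ \xi_I\le K)\le2\sqrt n\,\mathrm e^K\sup_c\mathbb P_c(\Omega(c)).$$
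Let $g(y,z)$ have mean $\bar g(z)$ and variance at most $C(1+\|z\|^2)$ when $y\sim\mathcal N(z,DI_d)$. For each $\eta>0$, Chebyshev's inequality bounds by $O(1/n)$ the $\mathbb P_c$-probability that
$$\Big|\frac1n\sum_i\big(g(Y_i,c_i)-\bar g(c_i)\big)\Big|>\eta\big(1+\|c\|^2/n\big)^{1/2}.$$
Therefore, under the true law,
$$\frac1n\sum_i\big(g(Y_i,Z_i)-\bar g(Z_i)\big)=o_P\Big(\big(1+\|Z^n\|^2/n\big)^{1/2}\Big). \tag{12}$$

Apply (12) to $g=\|y\|^2$ and $g=\mathrm e^{\mathrm iu^\top y}$, and use the law of large numbers for $Y^n$. The second moment and the characteristic function of the empirical law of $Z^n$ converge in probability to those of $Z_1^*$. So this empirical law converges to $P_{Z_1^*}$ in the Wasserstein distance $W_2$, in probability.

Next take $g=\|(y-z)/D+\nabla\ell(y)\|^2$. The variance condition follows from the Gaussian Poincaré inequality, and $\bar g$ is continuous with quadratic growth. Gaussian integration by parts gives $\mathbb E\,g(Y_1,Z_1^*)=d/D-2J+J=\alpha d/D$. This proves (ii).

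Let $\mathcal T_n$ index the codewords whose empirical law is within $r_n$ of $P_{Z^*_1}$ in $W_2$. Here $r_n\to0$ slowly enough that $\mathbb P(I\in\mathcal T_n)\to1$. Take any sequence $c=c^{(n)}$ of such codewords.

For smooth $f$, we have $|f(z+\sqrt DN)-f(z)|\le C(1+\|z\|)(1+\|N\|^2)$. Convergence in $W_2$ therefore gives Lindeberg's condition and convergence of covariances under $\mathbb P_c$. Thus the centered, normalized sums of $(\chi,w,f)$ converge to a Gaussian vector with covariance $\mathbb E\,\mathrm{Cov}(\cdot,\cdot\mid Z_1^*)$.

By (4), the normalized sum of $f^\circ$ has mean $\mu_f(c)$ and is asymptotically independent of that of $\chi$. The latter has mean zero. Part (iii) now follows from (3), Lemma 4 and (10), since the shift $(\log n)/(2\sqrt n)$ tends to zero. Uniformity follows because the sequences of codewords and of functions $\Phi$ were arbitrary. ∎

## Appendix C: Proof of Lemma 3

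Put $T_n=\xi_I-\log\Gamma_I$ and
$$\Xi(V)=\sum_{m\in\mathcal T_n}\mathbb E[\Gamma_m\mathbf 1\{\xi_m\le0\}\mid V],\qquad \Xi=\mathbb E\,\Xi(V).$$
Fix $K>0$ and $\eta'\in(0,1)$. We first show that if $k$ is large in terms of $K,L,\eta'$, then
$$\mathbb P(T_n\le t)\le1-\exp(-\mathrm e^{t+5\eta'}\Xi)+\eta'+o(1),\qquad|t|\le K. \tag{13}$$

*Step 1: Linearization.* Let $\tau=k\alpha d/D$, and define
$$u_m=\sqrt{k/n}\;\nabla_y\xi(V,c_m),\qquad v_m=\xi(V,c_m)+\tau/2,\qquad\tilde\xi_m=v_m+\langle u_m,W\rangle .$$
Taylor's formula gives $\xi_m=\tilde\xi_m+\zeta$, where
$$\zeta=\frac k{2n}\sum_iW_i^\top\big(D^{-1}I_d+\nabla^2\ell(V_i)\big)W_i-\frac\tau2+O\Big((k/n)^{3/2}\sum_i\|W_i\|^3\Big).$$
This remainder does not depend on $m$, and it tends to zero in probability.

The difference $S_f(Y)-S_f(V)$ has mean $O(n^{-1/2})$ and variance $O(1/n)$, so it also tends to zero. By Lemma 2(ii) and the Lipschitz continuity of $\nabla\ell$, we have $\|u_I\|^2\to\tau$ in probability. With
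$$l_m=\log\big(g_n(V,m)\Phi_{n,m}(S_f(V))\big),\qquad|l_m|\le2\log L,$$
we obtain $T_n=\tilde\xi_I-l_I+o_P(1)$.

Let $\Omega=\{|\zeta|+\|S_f(Y)-S_f(V)\|\le r_n\}$, and call $V$ *regular* if $\mathbb P(\Omega^c\mid V)\le r_n$. Choose $r_n\to0$ so slowly that $V$ is regular with probability tending to one. For regular $V$, let
$$\mathcal G(V)=\big\{m\in\mathcal T_n:\ |\|u_m\|^2-\tau|\le1,\ |v_m-\tau|\le\tau^{2/3}\big\},$$
and let $\mathcal G(V)$ be empty otherwise.

*Step 2: Codewords outside $\mathcal G(V)$.* Put $K'=K+2\log L+1$. Consider the event that some $m$ satisfies
$$\|u_m\|^2\le\tau+1,\qquad|v_m-\tau|>\tau^{2/3},\qquad\tilde\xi_m\le K' .$$
The relative entropy between the laws of $V$ and $Y^n$ is $O(1/n)$. At a cost of $o(1)$, we may therefore bound this event as if $V$ had density $p^{\otimes n}$. By Lemma 2(i), the expected number of $m$ with $v_m\in[j,j+1)$ is then at most $C\mathrm e^{j-\tau/2}$. So the event has probability at most
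$$o(1)+C\sum_{j\in\mathbb Z:\,|j-\tau|\ge\tau^{2/3}-1}\exp\Big(j-\frac\tau2-\frac{(j-K')_+^2}{2(\tau+1)}\Big).$$
The terms with $j\le K'$ contribute $O(\mathrm e^{K'-\tau/2})$. For $j>K'$, the exponent equals
$$K'+\frac12-\frac{(j-K'-\tau-1)^2}{2(\tau+1)}.$$
Hence the sum tends to zero as $\tau\to\infty$. For large $k$ and $|t|\le K$,
$$\mathbb P(T_n\le t)\le\mathbb P\big(\tilde\xi_m\le t+\eta'+l_m\text{ for some }m\in\mathcal G(V)\big)+\eta'+o(1). \tag{14}$$

*Step 3: Codewords in $\mathcal G(V)$.* Given $V$, the events in (14) are half-spaces in $W$, at distance at least $\sqrt\tau/2$ from the origin. By Lemma 1, for large $k$ their union has conditional probability at most
$$1-\exp\Big(-\mathrm e^{\eta'}\sum_{m\in\mathcal G(V)}\mathbb P(\tilde\xi_m\le t+\eta'+l_m\mid V)\Big).$$
Now $\mathbb P(\tilde\xi_m\le s\mid V)=Q((v_m-s)/\|u_m\|)$. Its logarithmic derivative in $s$ tends to $1$ as $\tau\to\infty$, uniformly over $m\in\mathcal G(V)$ and $|s|\le K'$. For large $k$, therefore,
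$$\mathbb P(\tilde\xi_m\le t+\eta'+l_m\mid V)\le \mathrm e^{t+3\eta'+l_m}\,\mathbb P(\tilde\xi_m\le-\eta'\mid V).$$

The last probability is bounded below by a positive constant depending on $\tau$. Intersecting its event with $\Omega$ thus changes it by a factor $1+o(1)$, uniformly in $m$ and in regular $V$. On the intersection, for large $n$, we have $\xi_m\le0$ and $\mathrm e^{l_m}\le(1+o(1))\Gamma_m$.

So the conditional probability of the union is at most $1-\exp(-\mathrm e^{t+5\eta'}\Xi(V))$ for large $n$. Jensen's inequality and (14) give (13).

*Step 4: Integration.* Let $E_0$ be the logarithm of a standard exponential variable, so that $\mathbb EE_0=-\gamma$. With $x=-\log\Xi-5\eta'$, the main term of (13) is $\mathbb P(E_0+x\le t)$. Use (13) for $|t|\le K$ and (11) for $t<-K$ to get
$$\begin{aligned}\mathbb ET_n&\ge K-\int_{-\infty}^K\mathbb P(T_n\le t)\,dt\\&\ge\mathbb E\min(E_0+x,K)-2K\eta'-CL^2\mathrm e^{-K}-o(1)\\&\ge-\gamma+\min(x,K/2)-\mathbb E(E_0-K/2)_+-2K\eta'-CL^2\mathrm e^{-K}-o(1).\end{aligned}$$
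Choose $K$ so that $\mathbb E(E_0-K/2)_++CL^2\mathrm e^{-K}\le\eta/2$ and $K/2>C_0+2\log L+\gamma+\eta$. Then choose $\eta'$ so that $(2K+5)\eta'\le\eta/2$.

Since $\mathbb ET_n\le C_0+2\log L$, the minimum must equal $x$ for large $n$. Thus $\mathbb ET_n\ge-\gamma-\log\Xi-\eta-o(1)$, which is the claim. ∎

## Appendix D: Proof of Theorem 1

Let $G$ be the centered Gaussian process indexed by mean-zero, square-integrable functions of $(Y_1,Z_1^*)$, with $\mathbb E\,G_gG_{g'}=\mathbb E\,gg'$. Put
$$A^*=\mathbb E\log\big(a_0(G_w)a_1(G_e)\big)=\tfrac12\log(\pi d)+\log\alpha+\frac{\|w\|^2}d+\frac12\Big(\log\kappa-1+\frac1\kappa\Big).$$
By (2), we must show that the infimum of $\mathbb E\xi_I$ tends to $A^*-\gamma$.

### Achievability

*Step 1: Tilted random codes.* Let $\psi$ be a finite tuple of mean-zero functions in $L^2(P_{Z_1^*})$. For $\omega\ge0$, define
$$g_\omega=\mathbb E\big[\omega(G_\psi)\,\delta(G_\chi-G_w)\ \big|\ (G_f)_{f\in H}\big].$$
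This is a function of $(G_{b-w},G_{\mathsf A^*\psi})$. Suppose first that $\omega$ is uniformly continuous, bounded above and away from zero, and that $\mathbb E\,\omega(G_\psi)=1$. Then this function is bounded and continuous.

Draw the codewords independently from $\nu_n\propto\omega(S_\psi)P_{Z_1^*}^{\otimes n}$. The normalizing constant tends to one. Encode to the nearest codeword, so that $\xi_I=\min_m\xi_m$. By (3),
$$M\,\nu_n\{c:\xi(y,c)\le t\}=(1+o(1))\sqrt n\;\mathbb E\big[\mathrm e^{\xi^*}\omega(S_\psi(Z^{*n}));\,\xi^*\le t\mid Y^n=y\big], \tag{15}$$
where $\xi^*=\xi(Y^n,Z^{*n})$ under the RD-achieving distribution.

Given $(Y_i,X_i)$, the vector $Z_i^*$ is Gaussian with a fixed nonsingular covariance. Hence $\chi(y_i,Z_i^*)$ satisfies (9) given $Y_i=y_i$. By the strong law, the conditional covariances converge and Lindeberg's condition holds for almost every sequence $y$.

By Lemma 4, (15) equals $\mathrm e^tg_\omega+o(1)$, with $g_\omega$ evaluated at $(S_{b-w}(y),S_{\mathsf A^*\psi}(y))$. Consequently
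$$\mathbb P(\xi_I>t)\to\mathbb E\exp(-\mathrm e^tg_\omega).$$
The limiting law has mean $-\gamma-\mathbb E\log g_\omega$.

*Step 2: Uniform integrability.* Consider the components of the $Z_i^*$ along one eigenvector of their conditional covariance. Rotational invariance in these $n$ components gives, conditionally on $Y^n$,
$$\xi^*=\xi'+c_0(B-n+1),$$
where $c_0>0$ is a constant and $B$ is chi-square with $n-1$ degrees of freedom, independent of $\xi'$.

Let $\Theta^2=1+2\mathbb E[(\xi^*)^2\mid Y^n]/n$. All moments of $\Theta$ are bounded in $n$, and $|\xi'|\le\sqrt n\,\Theta$ with conditional probability at least $1/2$. The density of $B$ at $n-1+x$ is at least $cn^{-1/2}\mathrm e^{-Cx^2/n}$ for $|x|\le n/4$.

So, for $1\le t\le\sqrt n$ and $\Theta\le n^{1/4}$, the conditional density of $\xi^*$ on $[t-1,t]$ is at least $cn^{-1/2}\mathrm e^{-C_1\Theta^2}$, with some $C_1\ge1$. Then (15) is at least $c\,\mathrm e^{t-C_1\Theta^2}$. It follows that
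$$\mathbb P(\xi_I>t)\le\mathbb P(C_1\Theta^2>t/2)+\exp(-c\,\mathrm e^{t/2})\le Ct^{-8},\qquad1\le t\le\sqrt n .$$
Also $\xi_I\le\xi_1$ and $\mathbb E\xi_1^2=O(n^2)$, so $\mathbb E[\xi_I;\xi_I>\sqrt n]\to0$ by Cauchy–Schwarz. Hence $(\xi_I)_+$ is uniformly integrable, and
$$\limsup_n\mathbb E\xi_I\le-\gamma-\mathbb E\log g_\omega. \tag{16}$$

The bound (16) on the infimum over codes extends to any ratio $\omega$ of nondegenerate Gaussian densities with $\mathbb E\,\omega(G_\psi)=1$. Take continuous compactly supported $\omega_j\uparrow\omega$, and apply (16) to the normalization of $\omega_j+\eta$. The normalizing constant is at most $1+\eta$. Since $\log g_1$ is a quadratic polynomial in $G_{b-w}$, it is integrable. Monotone convergence gives
$$\lim_j\mathbb E\log(g_{\omega_j}+\eta g_1)\ge\mathbb E\log g_\omega .$$
Then let $\eta\to0$.

*Step 3: Choice of the tilt.* The operator
$$\mathsf B=(\mathsf T^*)^{-1}\mathsf F\,\mathsf T^{-1}-\mathsf K$$
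has finite rank, because $\mathsf T-\mathsf{Id}$ and $\mathsf F-\mathsf K$ do. Moreover $\mathsf K+\mathsf B\succeq0$. Let $f_1,f_2,\dots$ be an orthonormal eigenbasis of $\mathsf K$, let $\Pi_r$ project onto its first $r$ elements, and put $\mathsf B_r=(1-1/r)\Pi_r\mathsf B\Pi_r$.

On the range of $\Pi_r$, we have $\mathsf K+\mathsf B_r\succeq\mathsf K/r\succ0$. Take $\psi=(\mathsf Af_1,\dots,\mathsf Af_r)$. Let $\omega$ be the density ratio that changes the covariance of $G_\psi$ from $\Pi_r\mathsf K\Pi_r$ to $\Pi_r(\mathsf K+\mathsf B_r)\Pi_r$.

By (4), $G_{f^\circ}$ is $G_{\mathsf A\mathsf Tf}$ plus a process with covariance $\Sigma$ that is independent of $(G_{\mathsf Ag})_{g\in H}$. After tilting by $\omega$, the process $(G_{f^\circ})_{f\in H}$ therefore has covariance
$$\mathsf C_r=\Sigma+\mathsf T^*(\mathsf K+\mathsf B_r)\mathsf T=\mathsf{Id}+(\kappa-1)\,e\otimes e+\mathsf T^*(\mathsf B_r-\mathsf B)\mathsf T .$$
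The last term has bounded rank and tends to zero in norm.

By (10), $a_0(G_w)g_\omega$ is the density of $\mathcal N(0,\mathsf C_r)$ with respect to $\mathcal N(0,\mathsf{Id})$. Hence
$$-\mathbb E\log g_\omega=\mathbb E\log a_0(G_w)+D_{\mathrm{KL}}\big(\mathcal N(0,\mathsf{Id})\,\|\,\mathcal N(0,\mathsf C_r)\big)\longrightarrow A^*$$
as $r\to\infty$. With (16), this proves achievability.

### Converse

Choose smooth $e_j\to e$ in $H$, with $e_j=0$ if $\kappa=1$. Let $\sigma_j:\mathbb R^2\to[0,1]$ be continuous, compactly supported, and equal to one on $[-j,j]^2$. Define
$$a^{(j)}(y)=a_0(S_w)\,a_1(S_{e_j})\,\sigma_j(S_w,S_{e_j})+1/j .$$
Write $o_j(1)$ for a quantity that does not depend on $n$ or the code and vanishes as $j\to\infty$. The central limit theorem and Gaussian tail bounds give
$$\lim_n\mathbb E\log a^{(j)}(Y^n)\ge A^*-o_j(1). \tag{17}$$
With $\kappa_j=\langle e_j,\Sigma e_j\rangle$, for every real $\mu$,
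$$\mathbb E\,a_1(U_{e_j}+\mu)\le\Big(\frac{\kappa}{1+\kappa_j(1-1/\kappa)}\Big)^{1/2}=1+o_j(1).$$
Since $1/a_0$ is bounded, Lemma 2(iii) gives
$$\max_{m\in\mathcal T_n}M\,\mathbb E[a^{(j)}(Y^n);\,\xi_m\le0]\le1+o_j(1)+o(1). \tag{18}$$

By achievability, an optimal sequence has $\mathbb E\xi_I$ bounded above. Lemma 3 with $\Gamma_m=a^{(j)}(Y^n)$ and $\eta=1/j$ yields $\liminf_n\mathbb E\xi_I\ge A^*-\gamma-o_j(1)$. Let $j\to\infty$. ∎

In particular, uniformly over codes,
$$\mathbb E\xi_I+\gamma-A^*=\frac{\mathcal E}{2D}+o(1). \tag{19}$$

## Appendix E: Proof of Theorem 2

The claim is trivial when $\mathcal E>4D$. We may therefore assume $\mathbb E\xi_I\le C_0$ for a constant $C_0$ common to all codes.

Fix $j$, and define $P^\circ$ using the weight $a^{(j)}$. Let $V$ be as in (6), and put $\varrho=\mathrm{TV}(P_{V,I},P^\circ_{V,I})$. Choose a set $\Omega$ with $P_{V,I}(\Omega)-P^\circ_{V,I}(\Omega)=\varrho$. Apply Lemma 3 with $\eta=1/j$ and
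$$\Gamma_m=\exp\big(4\varrho\,\mathbf 1_\Omega(V,m)\big)\,a^{(j)}(Y^n).$$
The required $k=k_j$ depends only on $j$ and $C_0$. By (17)–(19),
$$4\varrho\,P_{V,I}(\Omega)\le\frac{\mathcal E}{2D}+\log\mathbb E_{P^\circ}\mathrm e^{4\varrho\mathbf 1_\Omega}+o_j(1)+o(1).$$
Hoeffding's lemma bounds the logarithm by $4\varrho P^\circ_{V,I}(\Omega)+2\varrho^2$. Therefore
$$2\varrho^2\le\frac{\mathcal E}{2D}+o_j(1)+o(1). \tag{20}$$
This holds along every sequence of codes, so for fixed $j$ the $o(1)$ term is uniform over codes.

Choose $j_n\to\infty$ so slowly that the errors in (20) tend to zero and $k_{j_n}\le n\varepsilon_n$. Put $a_{[n]}=a^{(j_n)}$. The stated approximation of the weights follows from the tightness of $(S_w,S_e)$ and the identity $\mathbb E(S_{e_j}-S_e)^2=\|e_j-e\|^2$.

If $\theta$ is $\varepsilon_n$-separated, we can obtain (6) by splitting its separating noise, so that $\theta-V-Y^n$ is a Markov chain. Under both $P$ and $P^\circ$, the variable $\theta$ is then generated from $V$ by the same kernel. Hence $\mathrm{TV}(P_{\theta,I},P^\circ_{\theta,I})\le\varrho$. ∎

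## Appendix F: Proof of Theorem 3

Let $F_0=(\langle f_i,f_l\rangle)_{i,l}$.

*Step 1: The conditional law of the score.* Choose smooth tuples $f^j\to f$. Reweight the law of $U_{f^j}+\mu_{f^j}(c)$ by $a_1(U_{e_j}+\mu_{e_j}(c))$ and normalize. The result is Gaussian, with a mean that we denote by $m_j(c)$. Its covariance does not depend on $c$. It is the restriction to $f^j$ of
$$\Sigma-\frac{1-1/\kappa}{1+\kappa_j(1-1/\kappa)}\,\Sigma e_j\otimes\Sigma e_j .$$
This operator tends to $\Sigma-(\kappa-1)e\otimes e=\mathsf{Id}-\mathsf F$, so the covariance tends to $F_0-F$.

Let $\Psi$ be Lipschitz, with $|\Psi|\le1$ and mean zero under $\mathcal N(0,F_0-F)$. Put $\Psi_m=\Psi(S_{f^j}(Y^n)-m_j(c_m))$, and let $s_m$ be the sign of $\mathbb E[\Psi_m\mid I=m]$. For $0<s\le1/2$, take
$$\Gamma_m=a^{(j)}(Y^n)\,(1+s\,s_m\Psi_m).$$
As in (18), Lemma 2(iii) gives $M\,\mathbb E[\Gamma_m;\xi_m\le0]\le1+o_j(1)+o(1)$, uniformly over $m\in\mathcal T_n$. Lemma 3, (17), (19) and $\mathcal E\to0$ now imply
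$$\limsup_n\mathbb E\log(1+s\,s_I\Psi_I)\le o_j(1).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\limsup_n\mathbb E\big|\mathbb E[\Psi_I\mid I]\big|\le s+o_j(1)/s .$$

Let $j\to\infty$ and then $s\to0$. Apply this to a countable convergence-determining class of functions $\Psi$, and note that $\mathbb E\|S_{f^j}-S_f\|^2=o_j(1)$. A diagonal choice $\Delta_n=m_{j_n}(Z^n)$ gives
$$\mathrm{Law}\big(S_f(Y^n)-\Delta_n\mid I\big)\Rightarrow\mathcal N(0,F_0-F)\quad\text{in probability}. \tag{21}$$
Since $S_f\Rightarrow\mathcal N(0,F_0)$, dividing characteristic functions yields $\Delta_n\Rightarrow\mathcal N(0,F)$.

Suppose that the $f_i$ are smooth and orthogonal to $e$. Then $e$ is orthogonal to every $\Sigma f_i$, and we can choose the $e_j$ with the same property. With $f^j=f$, this gives $m_j=\mu_f$ for all $j$.

*Step 2: The likelihood ratio.* By differentiability in quadratic mean [22, Thm. 7.2], the likelihood ratio of the data is
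$$L_n=\exp\big(t^\top S_f-\tfrac12t^\top F_0t+o_P(1)\big).$$
The likelihood ratio $L_n'$ of the index satisfies $L'_n\ge\mathbb E[L_n\mid I]$ and $\mathbb EL_n'\le1$. Put $L_n''=\exp(t^\top\Delta_n-\frac12t^\top Ft)$.

Apply (21) to $\mathbb E[\min(L_n,K)\mid I]$ and let $K\to\infty$. Since $\Delta_n$ is tight, this gives $L_n'\ge L_n''-o_P(1)$. The variables $L_n''$ converge in law to a positive variable of mean one. Hence $\liminf_n\mathbb E\min(L_n',L_n'')\ge1$, and so $\mathbb E(L_n'-L_n'')_+\to0$. Therefore $L_n'/L_n''\to1$ in probability. ∎

## Appendix G: Proof of Theorem 4

Part 1 follows from (5), since $f^\circ=f$ when $f\perp b$.

*Part 2.* Suppose that $\kappa=1$, so that $\mathsf{Id}-\Sigma\succeq0$. We show that $X_1$ is constant. By (4), $w^\circ=(w-(1-\alpha)\chi)/\alpha$. For $g\perp b$, it follows that
$$\langle g,(\mathsf{Id}-\Sigma)g\rangle=\|\mathsf Ag\|^2,\qquad\langle g,(\mathsf{Id}-\Sigma)w\rangle=\frac{\langle\mathsf Ag,\mathsf Aw\rangle-(1-\alpha)\langle g,w\rangle}{\alpha}.$$
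Since $\alpha<1$, the Cauchy–Schwarz inequality for $\mathsf{Id}-\Sigma$ gives $|\langle g,w\rangle|\le C\|\mathsf Ag\|$ on $b^\perp$. By the Riesz representation theorem, $w=\mathsf A^*\psi+\beta b$ for some $\psi\in L^2(P_{Z_1^*})$ and some real $\beta$. Thus
$$pw=(\psi P_{Z_1^*})*\varphi_D+\tfrac12\beta D\,\mathrm{tr}\nabla^2p .$$
The right side extends to an entire function on $\mathbb C^d$, and so does $p$.

Fix $u\in\mathbb R^d$, and put
$$P(t)=p(t\Lambda u)=C\mathrm e^{-t^2u^\top\Lambda u/2}\;\mathbb E\exp\big(t\,u^\top X_1-\tfrac12X_1^\top\Lambda^{-1}X_1\big).$$
Because $\log p=-(pw)/p-h$, the function $\log P$ extends meromorphically from $\mathbb R$ to $\mathbb C$. Its derivative $P'/P$ therefore has no residues, so $P$ has no complex zeros.

The expectation in the last display is then a zero-free entire function of exponential type. By Hadamard's theorem, it is the exponential of an affine function of $t$. Hence $u^\top X_1$ is almost surely constant for every $u$.

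Thus a nonconstant $X_1$ forces $\kappa>1$. The description of the kernel follows because $\Sigma$ has only one eigenvalue in $[1,\infty)$.

*Part 3.* We may take $X_1=0$ and $\Lambda$ diagonal. Put $\rho_j=1-D/\lambda_j$ and $h_j=(y_j^2/\lambda_j-1)/\sqrt2$. The $h_j$ are orthonormal, and
$$\mathsf Kh_j=\rho_j^2h_j,\qquad w=\sum_j\frac{h_j}{\sqrt2},\qquad b=\sum_j\frac{(1-\rho_j)h_j}{\sqrt2},\qquad\alpha=\frac1d\sum_j\rho_j .$$
Their span is invariant under $\Sigma$, and $\Sigma=\mathsf{Id}-\mathsf K$ on its orthogonal complement.

For $f$ in the span, put $g=\mathsf Tf$. Then $f=g-\frac2d\langle b,g\rangle w$ and $f^\circ=g-\frac2d\langle b,g\rangle\chi$. Hence
$$\langle f,\Sigma f\rangle=\|g\|^2-\langle g,\mathsf Kg\rangle-\tfrac2d\langle b,g\rangle^2 .$$
Write $g=\sum_j(t_j/\rho_j)h_j$. Using $\|w\|^2=d/2$, we obtain
$$\langle f,(\mathsf{Id}-\Sigma)f\rangle=\langle g,\mathsf Kg\rangle-\tfrac4d\langle b,g\rangle\langle w-b,g\rangle=\|t\|^2-\tfrac2d(x^\top t)(\mathbf 1^\top t). \tag{22}$$
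The maximum of $2(x^\top t)(\mathbf 1^\top t)$ over unit vectors $t$ is $x^\top\mathbf 1+\sqrt d\,\|x\|$. So (22) is positive definite exactly when (8) fails.

For $d=1$ and $f=h_1$, we have $t=1$, and (22) equals $1-2x_1$. When $\lambda_1=1$, Mehler's formula $\mathsf KH_j=(1-D)^jH_j$ then gives the expression in Section V-B.

*Part 4.* If $\kappa>1$, then $\mathsf F$ has a kernel and $\mathsf K$ does not. If $\kappa=1$, the data is Gaussian and $\mathsf F=\mathsf{Id}-\Sigma$. Put $r=\frac1d\sum_j\rho_j^2<\alpha$. Taking $f=w$ and $g=w/\alpha$ in (22) gives
$$\langle w,\mathsf Fw\rangle=\frac d2\cdot\frac{r-2\alpha(1-\alpha)}{\alpha^2}<\frac d2\,r=\langle w,\mathsf Kw\rangle,$$
since $r(1+\alpha)<2\alpha$. ∎
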